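# On the Truncation Level of a Superposed Gamma Process, to Within Three Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract** The Ferguson and Klass algorithm approximates a completely random measure (CRM) by its $M$ largest jumps. For the *superposed gamma process*, Arbel and Prünster gave a bound that the discarded mass exceeds with probability at most $\epsilon$. We replace it by a bound, computed from one monotone scalar equation, that is valid with $M\ge 3$ jumps and false with $M-3$ jumps. This holds for every $\epsilon\in(0,1)$ and all values of the parameters. The smallest truncation level that guarantees a given accuracy is thus determined to within three jumps. The result extends to every finite CRM with infinitely many jumps whose jump intensity satisfies two log-concavity conditions. Without these two conditions, we obtain a less explicit integral bound that loses at most one jump.

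**Keywords** Bayesian Nonparametrics · Completely random measures · Ferguson and Klass algorithm · Signed likelihood root · Superposed gamma process · Truncation level

## 1 Introduction

Many nonparametric priors are built from completely random measures (CRMs) [12], and simulating them requires cutting an infinite series. In the representation of Ferguson and Klass [7] one keeps the $M$ largest jumps, and the error is the sum $T_M$ of the others. Given a tolerance $t>0$ and a risk $\epsilon\in(0,1)$, one would like to know

$$M^*(t,\epsilon)=\min\{M\ge0:\ \mathbb P(T_M>t)\le\epsilon\}.$$

Bounds in probability on $T_M$ were obtained by Brix [5] for the generalized gamma process, and by Arbel and Prünster for the stable-beta process [3] and the superposed gamma process [4]. For the last of these, with mass parameter $a$ and integer parameter $\eta$, Proposition 1 of [4] reads

$$\mathbb P(T_M>t_M^\epsilon)\le\epsilon,\qquad t_M^\epsilon=\frac{C}{(\eta!)^{1/\eta}}\,e^{1-M/C},\qquad C=\frac{2ea\eta}{\epsilon}.\tag{1}$$

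The authors point out that (1) is very conservative, and leave its improvement open.

Later work has treated other aspects of the problem. Campbell et al. [6] bound the effect of truncation on the marginal law of the data. Lee et al. [14] give the Laplace transform of the error, and its first-order asymptotics for power-law intensities. Ipsen et al. [11] find weak limits of $T_M$ as $M\to\infty$, and Zhang and Dassios [17] simulate the remaining mass together with the largest jumps. For trimmed sums of i.i.d. variables, Berry–Esseen bounds and moderate deviations are available [8, 9]. To our knowledge, none of these works determines $M^*(t,\epsilon)$ up to an additive absolute constant.

Our main result, Proposition 2, does so. It provides a number $\tau_M^\epsilon$ such that

$$\mathbb P(T_M>\tau_M^\epsilon)\ \le\ \epsilon\ <\ \mathbb P(T_{M-3}>\tau_M^\epsilon)\qquad\text{for all }M\ge3,\ \epsilon\in(0,1).\tag{2}$$

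It holds under a log-concavity condition (LC) on the jump intensity, which the superposed gamma process satisfies for all real $a,\eta>0$. Moreover, the true risk $\mathbb P(T_M>\tau_M^\epsilon)$ equals $\epsilon(1+o(1))$ as $M\to\infty$, uniformly in the intensity, provided $\log(1/\epsilon)=o(M)$. By comparison, as $t\to0$ the bound (1) asks for about $2e/\epsilon$ times as many jumps as are needed.

The model for (2) is the inequality of Alfers and Dinges [1] and Zubkov and Serov [18], which locates binomial quantiles to within one unit through the signed root of the rate function. Harremoës [10] treats other classical exponential families. The difficulty here is that $T_M$ is not a linear functional of the jumps, because the size at which they are cut is random. We handle this in two steps. First, the error of a Gaussian comparison is absorbed, through an integration by parts, into a unit change of $M$. Second, the resulting event for two Gaussian variables is shown to lie in a half-plane.

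Section 2 fixes the notation and proves two lemmas on sums of bounded jumps. General CRMs are treated in Sect. 3.1, the bound (2) in Sect. 3.2, and closed forms for the superposed gamma process in Sect. 3.3.

## 2 Sampling Completely Random Measures

### 2.1 Completely Random Measures

Let $\tilde\mu=\sum_{i\ge1}J_i\delta_{Z_i}$ be a CRM without fixed atoms or deterministic part. Its jumps form a Poisson process on $(0,\infty)$, whose intensity we denote by $\nu$. The locations play no role below. We assume throughout that $\tilde\mu$ is finite and has infinitely many jumps, that is,

$$\int(1\wedge u)\,\nu(du)<\infty,\qquad \nu((0,\infty))=\infty .$$

Write $N(v)=\nu([v,\infty))$. The main result uses the following condition.

**(LC)** *The measure $\nu$ is carried by an interval $(0,u_+)$, $u_+\le\infty$, on which $\nu(du)=k(u)\,du/u$ with $k$ positive and continuously differentiable. With $\ell(u)=-uk'(u)/k(u)$, both $\ell(u)$ and $(\ell(u)-1)/u$ are nondecreasing.*

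In other words, $k(u)$ is log-concave in $\log u$, and $uk(u)$ is log-concave in $u$.

The *superposed gamma process* [16] with parameters $a,\eta>0$ has

$$k(u)=a\,\frac{1-e^{-\eta u}}{e^u-1},\qquad \ell(u)=\frac{u}{1-e^{-u}}-\frac{\eta u}{e^{\eta u}-1}.\tag{3}$$

Here $\ell$ is an increasing function minus a decreasing one. So is

$$\frac{\ell(u)-1}{u}=\Big(\frac1{1-e^{-u}}-\frac1u\Big)-\frac{\eta}{e^{\eta u}-1},$$

because the bracket has derivative $u^{-2}-(2\sinh(u/2))^{-2}>0$. Thus (LC) holds.

For $0\le\sigma<1$, the condition also holds for the generalized gamma process, where $k(u)\propto u^{-\sigma}e^{-cu}$ and $\ell(u)=\sigma+cu$. It holds for the stable-beta process with $c+\sigma\ge1$ as well, where $u_+=1$ and $\ell(u)=\sigma+(c+\sigma-1)u/(1-u)$.

We use (LC) only through three inequalities. Put $h=k/N$ and $\Lambda=(\ell-1)_+$. For $v\in(0,u_+)$ and $p\in(0,1)$,

$$0\le\Lambda(v)<h(v),\qquad \ell(pv)\le1+p\Lambda(v),\qquad \ell(pv)\le h(v)-(1-p)\Lambda(v).\tag{4}$$

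Indeed, $k(u)\le k(v)(u/v)^{-\ell(v)}$ for $u\ge v$. When $\ell(v)>0$, integration gives $h(v)\ge\ell(v)$, and otherwise this inequality is trivial. Next,

$$\ell(pv)\le\min\{\ell(v),1\}+p\Lambda(v).$$

This follows from the first monotonicity in (LC) if $\ell(v)\le1$, and from the second if $\ell(v)>1$. Since $\min\{\ell,1\}=\ell-\Lambda$, we obtain (4).

### 2.2 Ferguson and Klass Representation

Let $f(x)=\inf\{v>0:N(v)\le x\}$, a positive nonincreasing function on $(0,\infty)$. Under (LC) it is the ordinary inverse of $N$. By [7], the ranked jumps can be written $J_i=f(\xi_i)$, where $\xi_1<\xi_2<\cdots$ are the points of a unit-rate Poisson process. Set

$$T_M=\sum_{i>M}f(\xi_i),\qquad R_x=\sum_{i:\,\xi_i>x}f(\xi_i).$$

The variable $\xi_M$ has density $\gamma_M(x)=x^{M-1}e^{-x}/(M-1)!$. Given $\xi_M=x$, the error $T_M$ has the law of $R_x$, and $T_{M-1}$ has the law of $f(x)+R_x$. The jumps in $R_x$ are at most $f(x)$, so we first study sums of bounded jumps.

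### 2.3 Sums of Bounded Jumps

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. Define

$$\psi(w)=we^w-e^w+1=w^2\int_0^1pe^{wp}\,dp,\qquad \chi(w)=e^{-w}\psi(w)=e^{-w}-1+w.$$

We shall often use the *likelihood ratio comparison*: if the ratio $p_2/p_1$ of two probability densities is nondecreasing, then $p_2$ is stochastically larger than $p_1$.

Let $X$ be the sum of the points of a Poisson process with nonzero intensity $\lambda$ on $(0,b]$, where $\int u\,\lambda(du)<\infty$. Its cumulant function is $\kappa(\sigma)=\int(e^{\sigma u}-1)\lambda(du)$, and $\kappa'$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$. For $t>0$, let $s$ solve $\kappa'(s)=t$, and put

$$\beta_X(t)=\operatorname{sgn}(s)\sqrt{2(st-\kappa(s))},\qquad G_X(t)=\frac{\int_{-\infty}^0e^{\sigma t-\kappa(\sigma)}\,d\sigma}{\int_{-\infty}^\infty e^{\sigma t-\kappa(\sigma)}\,d\sigma}.$$

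The integrals converge because the exponent is strictly concave and has a maximum. Note that $st-\kappa(s)=\int\psi(su)\lambda(du)$. Differentiation gives

$$\beta_X'(t)=\frac{s}{\beta_X(t)}=\Big(2\int u^2\int_0^1pe^{sup}\,dp\,\lambda(du)\Big)^{-1/2},\tag{5}$$

the last expression being valid also at $s=0$. Hence $\beta_X$ is increasing and concave.

Lemma 1 and the first inequality of Lemma 2 adapt to Poisson sums the method of [1, 18], which differentiates a tail probability with respect to the parameter of an exponential family. They serve only as tools, and we claim no novelty for them.

**Lemma 1** *For every $t>0$, $\ \mathbb P(X>t)\le G_X(t)\le\mathbb P(X>t-b)$.*

*Proof* Let $P(\sigma)=\mathbb E[e^{\sigma X-\kappa(\sigma)};X>t]$. Under this tilted law, $X$ has mean $\kappa'(\sigma)$ and variance $\kappa''(\sigma)\le b\kappa'(\sigma)$. The inequalities of Markov and Chebyshev therefore give $P(-\infty)=0$ and $P(\infty)=1$.

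The Mecke formula $\mathbb E[XF(X)]=\int u\,\mathbb E[F(X+u)]\,\lambda(du)$ for $F\ge0$ [13, Theorem 4.1] yields

$$P'(\sigma)=e^{\sigma t-\kappa(\sigma)}L(\sigma),\qquad L(\sigma)=\int u\,\mathbb E\big[e^{\sigma(X+u-t)};\ 0<X+u-t\le u\big]\,\lambda(du).$$

So $P'$ is a probability density giving mass $\mathbb P(X>t)$ to $(-\infty,0)$. The function $L$ is nondecreasing and $e^{-b\sigma}L(\sigma)$ is nonincreasing. The likelihood ratio comparison gives

$$G_X(t+b)\le\mathbb P(X>t)\le G_X(t).$$

This proves the first inequality, and the second for $t>b$. The second extends to $t=b$ by right-continuity, and is trivial for $t<b$. $\square$

The upper bound in the next lemma resembles the approximation of Lugannani and Rice [15]. Its correction term is chosen so that it becomes an exact derivative in Sect. 3.1.

**Lemma 2** *Let $t>0$ and $\beta=\beta_X(t)$. Then $\bar\Phi(\beta)\le G_X(t)$. If $s\ne0$, then also*

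$$G_X(t)\le\bar\Phi(\beta)+\phi(\beta)\,\frac{e^{sb}-1}{\beta}.\tag{6}$$

*Proof* By scaling, take $b=1$. Put $g(q)=\kappa(s-q)-\kappa(s)+qt$ and $c=\sqrt{g''(0)}$. Then

$$g(0)=g'(0)=0,\qquad g''>0,\qquad -g''\le g'''\le0 .$$

The function $\zeta(q)=\operatorname{sgn}(q)\sqrt{2g(q)}$ is an increasing diffeomorphism of $\mathbb R$, with $\zeta(s)=\beta$. Let $j=(\zeta^{-1})'$, so that $j(0)=1/c$. The substitution $y=\zeta(s-\sigma)$ shows that $G_X(t)=\mathbb P(Y>\beta)$, where $Y$ has density proportional to $\phi j$.

Let $\Delta=g'^2-2gg''$. At $y=\zeta(q)\neq0$ we have

$$j(y)^2=\frac{2g(q)}{g'(q)^2},\qquad j'(y)=\frac{\Delta(q)}{g'(q)^3}.$$

Since $\Delta(0)=0$ and $\Delta'=-2gg'''\in[0,2gg'']$, the function $\Delta$ has the sign of $q$ and satisfies $|\Delta|\le2g|g'|$. Hence $0\le j'\le j^2$. In particular $j$ is nondecreasing, which gives $\bar\Phi(\beta)\le G_X(t)$.

We claim that

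$$j'\le 1/c^2.\tag{7}$$

For $q\le0$ this follows from $j'\le j^2\le j(0)^2$. For $q>0$, integrating $g'''\ge-g''$ gives $g''\ge c^2-g'$, while $j\ge1/c$ gives $2g\ge g'^2/c^2$. Therefore

$$2gg''\ge\frac{g'^2}{c^2}\,g''\ge g'^2-\frac{g'^3}{c^2},$$

which is (7).

*Case $s>0$.* Multiplying the two upper bounds on $j'$ gives $j'\le j/c$, so $e^{-y/c}j(y)$ is nonincreasing. Thus $Y$ is stochastically smaller than a normal variable with mean $1/c$ and variance 1. Consequently

$$G_X(t)-\bar\Phi(\beta)\le\int_0^{1/c}\phi(\beta-y)\,dy\le\phi(\beta)\,\frac{e^{\beta/c}-1}{\beta}.$$

As $\zeta$ is concave, $\beta=\zeta(s)\le cs$, and (6) follows.

*Case $s<0$.* Put $\delta=e^{s/2}$. For $q<0$ we have $\Delta\le0$, so $\zeta'(q)^2\le g''(q)\le c^2e^{-q}$. This has two consequences. First, $c\,j(\zeta(q))\ge e^{q/2}$. Second, $|\beta|\le2c(1/\delta-1)$, that is,

$$\frac1{|\beta|+2c}\le\frac{1-\delta}{|\beta|}.\tag{8}$$

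By (7), $c\,j(y)\le1+y_+/c$, so $\int c\,j\phi\le1+1/(c\sqrt{2\pi})$. Therefore

$$1-G_X(t)\ge A-\frac{A}{1+c\sqrt{2\pi}},\qquad\text{where } A=\int_{-\infty}^\beta e^{\zeta^{-1}(y)/2}\phi(y)\,dy.$$

As $q<0$ decreases, $(1-e^{q/2})/|q|$ decreases and $|\zeta(q)|/|q|$ increases. Hence $1-e^{\zeta^{-1}(y)/2}\le(1-\delta)|y|/|\beta|$ for $y\le\beta$, and

$$\Phi(\beta)-\phi(\beta)\frac{1-\delta}{|\beta|}\le A\le\delta\,\Phi(\beta).$$

The Mills ratio bounds $|\beta|\Phi(\beta)\le\phi(\beta)$ and $\Phi(\beta)\le\sqrt{\pi/2}\,\phi(\beta)$ give $(|\beta|+2c)\Phi(\beta)\le(1+c\sqrt{2\pi})\phi(\beta)$. Together with (8), this yields

$$\frac{A}{1+c\sqrt{2\pi}}\le\phi(\beta)\frac{\delta(1-\delta)}{|\beta|}.$$

We conclude that $1-G_X(t)\ge\Phi(\beta)-\phi(\beta)(1-\delta^2)/|\beta|$, which is (6). $\square$

## 3 Truncation Error and Truncation Level

### 3.1 Interlacing Bounds for General CRMs

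Condition (LC) is not needed in this subsection. Fix $t>0$, write $\beta(x)=\beta_{R_x}(t)$, and for $M\ge1$ define

$$B_M(t)=\int_0^\infty G_{R_x}(t)\,\gamma_M(x)\,dx,\qquad Q_M(t)=\int_0^\infty\bar\Phi(\beta(x))\,\gamma_M(x)\,dx.$$

**Proposition 1** *For every finite CRM with infinitely many jumps, every $t>0$ and every $M\ge1$,*

$$\mathbb P(T_M>t)\le B_M(t)\le\mathbb P(T_{M-1}>t).$$

*Moreover $Q_M(t)\le B_M(t)$, and $B_M(t)\le Q_{M-1}(t)$ if $M\ge2$.*

*Proof* Apply Lemmas 1 and 2 to $R_x$ with $b=f(x)$, and integrate against $\gamma_M$. By Sect. 2.2, this gives all the claims except the last.

For the last, let $s(x)$ solve $K(x,s)=t$, where $K(x,s)=\int_x^\infty f(y)e^{sf(y)}dy$. On compact subsets of $(0,\infty)\times\mathbb R$, the function $K$ is Lipschitz and strictly decreasing in $x$, and $\partial_sK$ is bounded away from zero. Hence $s(x)$ is strictly increasing and locally Lipschitz. By the second equality in (5), $\beta$ is locally Lipschitz too.

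Now differentiate $\beta^2/2=st-\int_x^\infty(e^{sf(y)}-1)\,dy$. The terms containing $s'$ cancel, and

$$\beta'(x)=\frac{e^{s(x)f(x)}-1}{\beta(x)}>0\qquad\text{for almost every }x.\tag{9}$$

With $W=\bar\Phi\circ\beta$, inequality (6) therefore reads $G_{R_x}(t)\le W(x)-W'(x)$. For $M\ge2$, the density $\gamma_M$ vanishes at $0$ and at $\infty$, and $\gamma_M+\gamma_M'=\gamma_{M-1}$. Integration by parts gives

$$B_M(t)\le\int_0^\infty(W-W')\,\gamma_M=\int_0^\infty W\gamma_{M-1}=Q_{M-1}(t).\qquad\square$$

*Remark* The first $M\ge1$ with $B_M(t)\le\epsilon$ is either $M^*(t,\epsilon)$ or $M^*(t,\epsilon)+1$. However, $B_M$ involves nested integrals. Under (LC), the integrations over $\sigma$ and $x$ can be removed at the price of two more jumps.

### 3.2 Bound in Probability

Assume (LC). For $m>0$ and $v\in(0,u_+)$, let $w=w_m(v)=\log(m/N(v))$ and

$$t_m(v)=\int_0^v u\,e^{wu/v}\,\nu(du),\qquad r_m(v)=\operatorname{sgn}(w)\Big(2N(v)\psi(w)+2\int_0^v\psi(wu/v)\,\nu(du)\Big)^{1/2}.\tag{10}$$

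These quantities describe the tilted intensity $e^{s(u\wedge v)}\nu(du)$ with $s=w/v$. Under it, the expected number of jumps above $v$ is $m$, and the expected mass of the other jumps is $t_m(v)$. The Kullback–Leibler divergence of the tilted process from the original one is $r_m(v)^2/2$.

**Lemma 3** *Under (LC), $r_m$ is a continuous increasing bijection from $(0,u_+)$ onto $\mathbb R$.*

*Proof* The function $w_m$ increases from $-\infty$ to $\infty$, and $r_m^2\ge2N\psi(w)=2m\chi(w)$. Hence the continuous function $r_m$ is onto.

Next, $t_m(v)=\int_0^1ve^{wp}k(pv)\,dp$. The derivative of the logarithm of the integrand with respect to $\log v$ is $1+ph(v)-\ell(pv)$, which is positive by (4). So $t_m$ is strictly increasing.

Finally, $r_m^2/2=s(t_m+mv)-F(s,v)$, where $s=w/v$ and $F(s,v)=\int(e^{s(u\wedge v)}-1)\nu(du)$. At this point $\partial_sF=t_m+mv$ and $\partial_vF=sm$, so $(r_m^2/2)'=s\,t_m'$. Since $s$ has the sign of $r_m$ and vanishes only once, $r_m$ is strictly increasing. $\square$

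The next lemma is the geometric step. Put

$$\alpha(x)=\operatorname{sgn}(m-x)\sqrt{2\,\big(x-m+m\log(m/x)\big)},\qquad x>0.$$

It states that the curve $x\mapsto(\alpha(x),\beta(x))$ lies entirely on one side of its tangent at the point singled out by (10).

**Lemma 4** *Assume (LC). Fix $m>0$ and $v_*\in(0,u_+)$, and define $\beta(x)$ as in Sect. 3.1 with $t=t_m(v_*)$. There exist $c_1,c_2>0$ with $c_1^2+c_2^2=1$ such that*

$$c_1\alpha(x)+c_2\beta(x)\ge r_m(v_*)\qquad\text{for all }x>0.$$

*Proof* *Step 1: three monotone functions.* Let $p\in(0,1)$ and $H(w)=|e^w-1|/\sqrt{2\psi(w)}$. All ratios are extended to $w=0$ by continuity. On $\mathbb R$,

$$H(w)\ \text{increases},\qquad \frac{\psi(pw)}{\psi(w)}\ \text{decreases},\qquad \frac{\chi(pw)}{\chi(w)}\ \text{increases}.\tag{11}$$

To see this, use the monotone form of l'Hôpital's rule [2] on each side of $0$. It says that if $F_1(0)=F_2(0)=0$, $F_2'\ne0$ away from $0$, and $F_1'/F_2'$ is monotone, then $F_1/F_2$ is monotone in the same sense. For $H^2$, the ratio of derivatives is $(e^w-1)/w$. For the second function it is $p^2e^{(p-1)w}$. For the third, apply the rule twice: the ratio of second derivatives is $p^2e^{(1-p)w}$.

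*Step 2: reduction.* Write $x=N(v)$ and $y(v)=\log(m/N(v))$. Let $\omega(v)=v\,s(x)$, which is the unique solution of

$$\int_0^1ve^{\omega p}k(pv)\,dp=t.\tag{12}$$

Define

$$n(v,w)=\int_0^1\frac{\psi(pw)}{\psi(w)}\,k(pv)\,\frac{dp}{p},$$

which decreases in $w$ by (11). We have $\alpha^2=2x\psi(y)$ and $\beta^2=2n(v,\omega)\psi(\omega)$. Direct differentiation and (9) give, almost everywhere,

$$\alpha'(x)=-\frac{H(y)}{\sqrt x},\qquad\beta'(x)=\frac{H(\omega)}{\sqrt{n(v,\omega)}}.\tag{13}$$

At $v_*$, the functions $y$ and $\omega$ take the same value $w_*$. Put $x_*=N(v_*)$ and $n_*=n(v_*,w_*)$, and choose

$$c_1=\sqrt{\frac{x_*}{x_*+n_*}},\qquad c_2=\sqrt{\frac{n_*}{x_*+n_*}}.$$

Then $c_1\alpha(x_*)+c_2\beta(x_*)=\operatorname{sgn}(w_*)\sqrt{2(x_*+n_*)\psi(w_*)}=r_m(v_*)$. It suffices to prove that

$$\omega(v)\ge y(v)\quad\text{and}\quad\frac{n(v,\omega(v))}{N(v)}\le\frac{n_*}{x_*}\qquad\text{for }v<v_*,\tag{14}$$

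and that both inequalities are reversed for $v>v_*$. Indeed, by (11) and (13), the function $c_1\alpha+c_2\beta$ is then nondecreasing for $x>x_*$ and nonincreasing for $x<x_*$.

*Step 3: an intermediate curve.* We compare both $y$ and $\omega$ with the nondecreasing function

$$\tilde w(v)=w_*+\int_{v_*}^v\Lambda(u)\,\frac{du}{u}.$$

All derivatives in this step are taken with respect to $\log v$.

The derivative of $y$ is $h>\Lambda$. Hence $y\le\tilde w$ for $v<v_*$.

The logarithmic derivative of $ve^{\tilde w(v)p}k(pv)$ is $1+p\Lambda(v)-\ell(pv)$, which is nonnegative by (4). So the left side of (12), with $\tilde w$ in place of $\omega$, is nondecreasing in $v$ and equals $t$ at $v_*$. Hence $\tilde w\le\omega$ for $v<v_*$.

Finally, write

$$\frac{n(v,\tilde w)}{N(v)}=\int_0^1\frac{\chi(p\tilde w)}{\chi(\tilde w)}\cdot\frac{e^{-(1-p)\tilde w}\,k(pv)}{N(v)}\,\frac{dp}p .$$

The first factor is nondecreasing in $v$ by (11). The second has logarithmic derivative $h(v)-(1-p)\Lambda(v)-\ell(pv)$, which is nonnegative by (4). For $v<v_*$ we therefore have $y\le\tilde w\le\omega$ and

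$$\frac{n(v,\omega)}{N(v)}\le\frac{n(v,\tilde w)}{N(v)}\le\frac{n_*}{x_*},$$

which is (14). For $v>v_*$, the same three monotonicities give the reversed inequalities. $\square$

We can now prove the main result.

**Proposition 2** *Consider the superposed gamma process with any $a,\eta>0$, or more generally a finite CRM with infinitely many jumps satisfying (LC). Let $M\ge2$ and $\epsilon\in(0,1)$. Put $m=M-\frac32$ and $z=\Phi^{-1}(1-\epsilon)$, and define*

$$\tau_M^\epsilon=t_m(v),\qquad\text{where }v\text{ is the unique solution of }r_m(v)=z.$$

*Then*

$$\bar\Phi\Big(z+\frac{5}{2\sqrt m}+\frac{5z_+}{4m}\Big)\ \le\ \mathbb P(T_M>\tau_M^\epsilon)\ \le\ \epsilon.\tag{15}$$

*If $M\ge3$, then also $\mathbb P(T_{M-3}>\tau_M^\epsilon)>\epsilon$.*

*Proof* Write $t=\tau_M^\epsilon$ and $w=w_m(v)$.

*Upper bound.* Let $Y_1,Y_2$ be independent standard normal variables. The function $\alpha$ is a decreasing bijection from $(0,\infty)$ onto $\mathbb R$. By (13), the variable $\tilde\xi=\alpha^{-1}(Y_1)$ has density

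$$\phi(\alpha(x))\,|\alpha'(x)|\ \propto\ x^{m-1/2}e^{-x}H(\log(m/x))\ \propto\ \gamma_{M-1}(x)\,H(\log(m/x)).$$

The last factor decreases in $x$, so $\tilde\xi$ is stochastically smaller than $\xi_{M-1}$. (Comparisons of this kind for gamma laws go back to [1].) Since $\beta$ is increasing, Proposition 1 and Lemma 4 give

$$\mathbb P(T_M>t)\le\mathbb E\,\bar\Phi(\beta(\xi_{M-1}))\le\mathbb P\big(Y_2>\beta(\tilde\xi)\big)\le\mathbb P(c_1Y_1+c_2Y_2>z)=\epsilon.$$

*Lower bounds.* As is customary for trimmed sums (see [9]), we compare with the Winsorized sum $S=\sum_i(J_i\wedge v)$. For every integer $i\ge0$ we have $T_i\ge S-iv$.

The variable $S$ is a Poisson sum with jumps at most $v$. At $s=w/v$, its cumulant function has derivative $t+mv$, so (10) gives $\beta_S(t+mv)=z$. Let $D=v\,\beta_S'(t+mv)>0$. By Lemmas 1 and 2 and the concavity of $\beta_S$,

$$\mathbb P(T_i>t)\ge\mathbb P(S>t+iv)\ge\bar\Phi\big(\beta_S(t+(i+1)v)\big)\ge\bar\Phi\big(z+(i+1-m)D\big).$$

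For $i=M-3$, the right side is $\bar\Phi(z-D/2)>\epsilon$. For $i=M$ it is $\bar\Phi(z+5D/2)$, so it remains to show that $D\le m^{-1/2}+z_+/(2m)$.

Keeping in (5) only the jumps of $S$ equal to $v$ gives $D^{-2}\ge2m\chi(w)/w^2$. For $w\le0$ this is at least $m$. For $w>0$, we have $D=w/z$ and $2m\chi(w)\le z^2$. Also $(1-e^{-w})^2\le2\chi(w)$, as one sees by differentiating. Hence

$$1-e^{-w}\le\frac{z}{\sqrt m},\qquad w=1-e^{-w}+\chi(w)\le\frac z{\sqrt m}+\frac{z^2}{2m},\tag{16}$$

which completes the proof. $\square$

*Remark* Let $q_M^\epsilon=\min\{t:\mathbb P(T_M>t)\le\epsilon\}$ be the best possible bound in probability. For $M\ge2$, Proposition 2 gives

$$\tau_{M+3}^\epsilon<q_M^\epsilon\le\tau_M^\epsilon,\tag{17}$$

and the first inequality holds for all $M\ge0$. Consequently the level $\hat M=\min\{M\ge2:\tau_M^\epsilon\le t\}$ satisfies

$$M^*(t,\epsilon)\le\hat M\le M^*(t,\epsilon)+3$$

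for all $t>0$, all $\epsilon\in(0,1)$ and all intensities satisfying (LC). We do not claim that the constant 3 is optimal.

*Remark* The bound is also calibrated in probability. From (15),

$$0\le\epsilon-\mathbb P(T_M>\tau_M^\epsilon)\le\frac1{\sqrt m}+\frac1{3m}.$$

Furthermore, $\phi(y)/\bar\Phi(y)\le1+y_+$ and $z_+^2\le2\log(1/\epsilon)$. So (15) shows that $\mathbb P(T_M>\tau_M^\epsilon)/\epsilon\to1$ when $M\to\infty$ and $\log(1/\epsilon)=o(M)$. Both statements are uniform over (LC). In particular, $a$ and $\eta$ may vary arbitrarily with $M$.

### 3.3 Closed Forms for the Superposed Gamma Process

For a direct comparison with (1), we now give elementary expressions. With $\gamma_{\mathrm E}$ denoting Euler's constant, let

$$\theta=a\eta,\qquad c_\eta=e^{-\gamma_{\mathrm E}}\,\Gamma(\eta+1)^{-1/\eta}.$$

**Proposition 3** *Consider the superposed gamma process with $a,\eta>0$, and keep the notation of Proposition 2.*

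*(i) If $\epsilon\le\frac12$ and $x_0=m-z\sqrt m\ge\theta$, then*

$$\tau_M^\epsilon\le2\theta c_\eta\,\frac{m}{x_0}\,e^{-x_0/\theta}.$$

*(ii) For fixed $a,\eta,\epsilon$, as $M\to\infty$,*

$$\tau_M^\epsilon=\theta c_\eta\exp\Big(-\frac{m-z\sqrt m+z^2/3}{\theta}\Big)\big(1+O(m^{-1/2})\big).$$

*(iii) For fixed $a,\eta,\epsilon$, as $t\to0$, with $L=\theta\log(\theta c_\eta/t)$,*

$$-\frac32-o(1)\le M^*(t,\epsilon)-\Big(L+z\sqrt L+\frac{z^2}6\Big)\le\frac52+o(1).$$

*Proof* By (3), $k(u)/\theta$ is the product of $(1-e^{-\eta u})/(\eta u)$ and $u/(e^u-1)$. These factors lie in $[0,1]$, and are at least $1-\eta u/2$ and $1-u/2$ respectively. Hence

$$0\le\theta-k(u)\le\theta(\eta+1)u/2.$$

Malmstén's formula states that $\int_0^\infty(\theta e^{-u}-k(u))\,du/u=a\log\Gamma(\eta+1)$. Also $\int_v^\infty e^{-u}\,du/u=-\gamma_{\mathrm E}-\log v+o(1)$ as $v\to0$. It follows that

$$N(v)-\theta\log\frac{c_\eta}v=\int_0^v\frac{\theta-k(u)}{u}\,du\in\Big[0,\frac{\theta(\eta+1)v}2\Big].\tag{18}$$

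(i) Here $w\ge0$, and (16) gives $N(v)=me^{-w}\ge x_0$. Thus $\tau_M^\epsilon\le\theta ve^w\le\theta vm/x_0$.

Integrating the classical bound $\Gamma'(x)/\Gamma(x)\ge\log x-1/x$ gives $\Gamma(\eta+1)^{1/\eta}\ge(\eta+1)/e$. So $v_0=c_\eta e^{-x_0/\theta}$ satisfies $(\eta+1)v_0\le e^{-\gamma_{\mathrm E}}<\log2$. By (18), $N(2v_0)\le x_0$, and therefore $v\le2v_0$.

(ii) Since $m\chi(w)\le z^2/2$, we have $w=O(m^{-1/2})$. As $k\le\theta$, the integral in the definition of $r_m$ is $O(w^2)$, so $m\chi(w)=z^2/2+O(w^2)$. Expanding $\chi$ gives

$$w=\frac z{\sqrt m}+\frac{z^2}{6m}+O(m^{-3/2}),\qquad N(v)=me^{-w}=m-z\sqrt m+\frac{z^2}3+O(m^{-1/2}).$$

In particular $v\to0$, and (18) gives $v=c_\eta e^{-N(v)/\theta}(1+O(v))$. Finally, $\tau_M^\epsilon=\theta v\,(1+O(|w|+v))$.

(iii) As $t\to0$, $M^*\to\infty$, and (17) gives $\tau^\epsilon_{M^*+3}<t<\tau^\epsilon_{M^*-1}$. Apply (ii) with $m=M^*+\frac32$ and with $m=M^*-\frac52$. The function $m-z\sqrt m+z^2/3$ is increasing for large $m$, and it equals $L+o(1)$ exactly when $m=L+z\sqrt L+z^2/6+o(1)$. The claim follows. $\square$

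*Remark* The bound (1) decays in $M$ at the exponential rate $\epsilon/(2ea\eta)$. By (17) and (ii), the true rate is $1/(a\eta)$ for every fixed $\epsilon$. The risk enters the required number of jumps only at second order, through $z\sqrt L$. At $\epsilon=0.05$ and as $t\to0$, the level prescribed by (1) is asymptotically $2e/\epsilon\approx109$ times the optimal one, whereas $\hat M$ exceeds the optimal level by at most three jumps for every $t$.
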